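# SEPARATION OF CONVOLUTIVE MIXTURES FROM ONE RECORD: IDENTIFIABILITY SUFFICES FOR FUNCTIONS OF I.I.D. SEQUENCES, BUT NOT FOR ERGODIC SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether independent stationary sources which are not linear processes can be separated from a single record of a noiseless convolutive mixture. The number $M$ of sources is known, and the observation has finite variance and a spectral density of rank $M$ almost everywhere. We construct one estimator which is almost surely consistent for every identifiable mixture whose sources are time invariant functions of i.i.d. sequences. It needs no higher moment, no mixing rate and no decay rate for the filter. We then prove that no estimator does the same for ergodic sources. With two sources and two sensors, any estimator which is consistent for invertible FIR mixtures of finite memory sources with positive kurtosis fails on some identifiable mixture of weakly mixing sources. The filter of that mixture can be taken continuous and arbitrarily close to the identity.

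## 1. INTRODUCTION

In a convolutive mixture, $N\ge M$ sensors receive

$$y(n)=\sum_{k\in\mathbb Z}H(k)s(n-k)=[H]s(n),\tag{1}$$

where the filter $H$ is unknown and the sources $s_1,\dots,s_M$ are real, centered, strictly stationary and mutually independent. The goal is to recover the $N$-variate contributions $c_l=[He_l]s_l$, where $e_l$ is the $l$-th basis vector. Throughout, $M$ is known, $y$ has finite variance, the sources have almost everywhere positive spectral densities, and $H(\omega)$ has rank $M$ almost everywhere. Unless stated otherwise, the source spectra are absorbed in $H$, so that the sources are white with unit variance.

The classical theory treats linear processes, that is, filtered i.i.d. sequences (see e.g. [2]). Simon, Loubaton, Vignat, Jutten and d'Urso [1] objected that this excludes coded and nonlinearly distorted signals, and set out to separate general stationary sources. They proved that maximizing a contrast extracts a filtered source, provided that the contrast is bounded and attains its supremum on the filtered versions of each source. Criteria and identifiability conditions for such sources, based on higher order statistics, are given in [3, 4, 5, 6].

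These guarantees concern criteria computed from the exact law of $y$. A user has only one record. For instantaneous mixtures, statistical guarantees are known under weak assumptions [8, 9], including for temporally dependent sources [10]. The convolutive case has a difficulty of its own. The unknown filter ranges over a non compact set, and long filters probe the record at scales where time averages may still be far from their limits. To our knowledge, it was not known whether the program of [1] can be carried out from data without quantitative assumptions on the sources and the filter.

We give a two-part answer.

- If the sources are time invariant functions of i.i.d. sequences, as in both examples of [1], a single estimator is consistent for every identifiable mixture (Theorem 1).
- If the sources are only ergodic, or even weakly mixing, no estimator is consistent for every identifiable mixture. This holds already for $M=N=2$ and continuous, invertible $H$ (Theorem 2).

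Several ingredients have a history. Characteristic function criteria come from [7, 8], and the functional equation in Lemma 3 is of the Darmois–Skitovich type studied in [14]. Ornstein and Weiss [11] discovered the special position of functions of i.i.d. sequences in the estimation of a process. Adams and Nobel [12] proved an impossibility theorem for density estimation from ergodic samples. On the other hand, ergodicity suffices to sort observed time series into a known number of independent groups [13]. The use of Baire category in consistency questions is classical (see [15]), as is the fact that filters with small taps produce nearly Gaussian outputs [16].

Section 2 defines the classes of sources and of estimators. Section 3 constructs the estimator and proves its consistency. Section 4 proves the impossibility theorem.

## 2. SOURCES AND ESTIMATORS: DEFINITIONS AND EXAMPLES

All filters have real taps and are identified with their frequency responses. Integrals are taken with respect to $d\omega/2\pi$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the corresponding norms. The spectral density of $y$ is $S=HH^*$. We write $\mathcal H$ for the real Hilbert space of square integrable $1\times M$ filters, and put

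$$\varphi(x)=E\exp\big(i[x]s(0)\big),\qquad x\in\mathcal H .$$

This function is 1-Lipschitz, and it is $C^2$ on finite dimensional subspaces.

**Definition 1** *A source is a Bernoulli source if it can be realized as $\Phi\big((\xi(n+k))_{k\in\mathbb Z}\big)$, with $\xi$ i.i.d. and $\Phi$ measurable. It has finite memory if $\Phi$ depends on finitely many coordinates.*

Linear processes, outputs of convolutional encoders with i.i.d. input, and convergent Volterra series are examples. The class is stable under time invariant transformations, whitening included. A centered Bernoulli signal of finite variance is a mean square limit of centered, bounded, finite memory functions of the same $\xi$. This convergence may be arbitrarily slow.

Any other representation (1) of $y$ has sources $[U]s$ and filter $HU^*$, where $U(\omega)$ is unitary. This leads to the following definition.

**Definition 2** *The mixture is identifiable if every unitary filter $U$ for which $[U]s$ has independent components is a diagonal filter followed by a constant permutation.*

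Equivalently, all representations of $y$ have the same contributions, up to order.

**Definition 3** *An estimator is a sequence of measurable maps sending the record $y(1),\dots,y(P)$ to $M$ signals $\hat c_l(1),\dots,\hat c_l(P)$. Its error is*

$$d_P(\hat c,c)=\min_\pi\Big(\frac1P\sum_{n=1}^P\sum_{l=1}^M|\hat c_l(n)-c_{\pi(l)}(n)|^2\Big)^{1/2},$$

*where $\pi$ ranges over the permutations. It is consistent for a mixture if $d_P\to0$ in probability.*

A non identifiable mixture of Bernoulli sources has a second representation, again with Bernoulli sources, whose contributions differ. No estimator is consistent for both. Identifiability therefore cannot be removed from Theorem 1 below.

We shall need one family of examples. Call a $2\times2$ mixture **elementary** if, before whitening, its filter is FIR and invertible on the unit circle, and its sources have finite memory, moments of all orders, positive kurtosis and positive spectral densities.

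Elementary mixtures are identifiable, by the polyspectral argument of [3]. Indeed, the trispectrum $T$ of the whitened source $s_1$ is a nonzero trigonometric polynomial divided by spectral factors, so $T\neq0$ almost everywhere. If $s'=[U]s$ has independent components, all the cumulants $\mathrm{cum}(s_1'(n_1),s_2'(n_2),s_1(n_3),s_1(0))$ vanish. Their Fourier transform is $U_{11}(\omega_1)U_{21}(\omega_2)T(\omega_1,\omega_2,\omega_3)$. Hence $U_{11}=0$ or $U_{21}=0$.

## 3. A UNIVERSAL ESTIMATOR FOR BERNOULLI SOURCES

Put $L=\lfloor P^{1/4}\rfloor$ and cut $(-\pi,\pi]$ into $2L$ equal arcs. Let $\mathcal F_P$ be the set of filters, of any size, which are constant on each arc. We write $B^\circ\in\mathcal F_P$ for the arc by arc average of a filter $B$.

Let $y_P$ be the record extended by zeros, $I_P$ its periodogram matrix, and $\hat S=I_P^\circ+I/P$. Let $W\in\mathcal F_P$ be the $M\times N$ whitening filter built from the $M$ leading eigenvectors of $\hat S$. Thus $W\hat SW^*=I$ and $\|W(\omega)\|^2=1/\lambda_M(\hat S(\omega))$, where $\lambda_M$ is the $M$-th largest eigenvalue. For a $1\times N$ filter $g$, set

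$$\hat\varphi(g)=\frac1P\sum_{n=1}^P\exp\big(i[g]y_P(n)\big).$$

For a unitary $U\in\mathcal F_P$, let $G_1,\dots,G_M$ be the rows of $G=UW$, and define

$$\hat\Delta(U)=\sup\ \frac{\big|\hat\varphi(\sum_l g_l)-\prod_l\hat\varphi(g_l)\big|}{1+\sum_l\|g_l\|_\infty}.\tag{2}$$

The supremum runs over the tests $g_l=f_lG_l$, with scalar $f_l\in\mathcal F_P$. Tests with $\sum_l\|g_l\|_\infty>K$ contribute at most $2/K$. It follows that $\hat\Delta$ is continuous on its compact domain. We choose a minimizer measurably and, for the corresponding $G$, output

$$\hat c_l=[\hat\Pi_l]y_P,\qquad \hat\Pi_l=\hat SG_l^*G_l.\tag{3}$$

This last step is the regression of the sensors on one output, as in [1], carried out arc by arc.

**Theorem 1** *For every identifiable mixture (1) of Bernoulli sources, the estimator (3) satisfies $d_P(\hat c,c)\to0$ almost surely.*

**Proof.** We use three lemmas. The first is a law of large numbers which is uniform over filters of bounded gain.

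**Lemma 1** *Almost surely, $\int\|\hat S-S\|\to0$ and, for every $K$,*

$$\sup\big\{|\hat\varphi(g)-\varphi(gH)|:\ g\in\mathcal F_P,\ \|g\|_\infty\le K\big\}\to0 .$$

*Proof.* Note that $\varphi(gH)=E\exp(i[g]y(0))$, so both statements involve only $y$.

Suppose first that $y$ is centered, bounded and of finite memory. The taps of $g$ are $O(L/(1+|k|))$. Changing one variable $\xi(n)$ therefore changes $\hat\varphi(g)$ by $O(L\log P/P)$. McDiarmid's inequality [17] states that a real function of $n$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2/(nc^2)}$. Here this gives the bound $4\exp(-c_\epsilon\sqrt P/\log^2P)$.

The function $\hat\varphi$ is Lipschitz for $\|\cdot\|_\infty$, uniformly in $P$, and the filters considered have an $\epsilon$-net of size $e^{O(L)}$. By the Borel–Cantelli lemma, $\hat\varphi-E\hat\varphi\to0$ uniformly. The bound on the taps shows that the bias caused by the zero extension is $O(L/\sqrt P)$.

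The same concentration argument applies to

$$\int\mathrm{tr}(BI_P)=\frac1P\sum_n y_P(n)^T[B]y_P(n),\qquad B\in\mathcal F_P,\quad \|B\|_\infty\le1 .$$

Taking the supremum over $B$ gives $\int\|\hat S-E\hat S\|\to0$. Moreover $E\hat S\to S$ uniformly, by Fejér's theorem.

In general, approximate $y$ within $\epsilon$, in root mean square, by a signal of the above kind. By the ergodic theorem, the two records are asymptotically within $\epsilon$ in empirical root mean square. By Parseval's identity, the replacement changes $\hat\varphi(g)$ and $E\exp(i[g]y(0))$ by at most $K\epsilon+o(1)$, uniformly in $g$. By the Cauchy–Schwarz inequality, it changes $\hat S$ and $S$ by $O(\epsilon)+o(1)$ in $L^1$. Let $\epsilon\to0$ along a sequence. ■

**Lemma 2** *Let $z_j\to0$ weakly in $\mathcal H$, with $|z_j|\le h$ for some even $h\in L^2$. Then $\varphi(x+z_j)-\varphi(x)\varphi(z_j)\to0$ for every $x\in\mathcal H$.*

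*Proof.* We make three replacements, each with an arbitrarily small error, uniform in $j$. Replace $z_j$ by $z_j1_{\{h\le K\}}$, then $x$ by a FIR filter, then $s$ by a centered finite memory signal. The last replacement is allowed because the filters now have bounded gain. Each tap of $z_j$ tends to zero, and all but a fixed finite number of taps act on variables which are jointly independent of $[x]s(0)$. ■

The third lemma supplies the missing compactness. A matrix filter $Q$ acts on $\mathcal H$ by $(Qx)(\omega)=x(\omega)Q(\omega)$, and we write $Q'=I-Q$.

**Lemma 3** *Let $Q_j$ be filters whose values are orthogonal projections of rank one. Assume that, for all $x,x'\in\mathcal H$,*

$$\varphi(Q_jx+Q_j'x')-\varphi(Q_jx)\varphi(Q_j'x')\to0.\tag{4}$$

*Then a subsequence of $(Q_j)$ converges in $L^2$.*

*Proof.* Along a subsequence, $Q_j$ converges weak-$*$ to a filter $A$, with $0\le A(\omega)\le I$ and $\mathrm{tr}A(\omega)=1$. By equicontinuity, we may also assume that the limits

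$$\alpha(x)=\lim\varphi(Q_jx),\qquad\beta(x)=\lim\varphi(Q_j'x),\qquad\chi(x)=\lim\varphi((Q_j-A)x)$$

exist for all $x$. On finite dimensional subspaces they are characteristic functions of centered vectors with finite variance, hence $C^2$. We have

$$Q_jx+Q_j'x'=Ax+A'x'+(Q_j-A)(x-x').$$

Thus (4) and Lemma 2 give

$$\alpha(x)\beta(x')=\varphi(Ax+A'x')\,\chi(x-x').\tag{5}$$

*The function $\chi$ is Gaussian.* Near the origin, take logarithms in (5), and differentiate once in $x$ and once in $x'$. This yields

$$A\,(\log\varphi)''(Ax+A'x')\,A'=(\log\chi)''(x-x').$$

Taking $x=x'$ shows that $A(\log\varphi)''A'$ is constant near 0, where its value is $-AA'$. Hence $(\log\chi)''=-AA'$ near 0. A characteristic function which is Gaussian near 0 is Gaussian everywhere, so $\chi(x)=\exp(-\langle AA'x,x\rangle/2)$ for all $x$.

*A differential identity for $\varphi$.* Write $\partial_v$ for the derivative in the direction $v$. Differentiating (5) in $x'$ at $x'=0$ gives

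$$(\partial_{A'v}\varphi)(Ax)=-\langle AA'x,v\rangle\,\varphi(Ax).$$

Also $\alpha(x)=\varphi(Ax)\chi(x)$. Using the last display with $Av$ in place of $v$, we obtain

$$\partial_{A'v}\alpha(x)=-\langle AA'x,Av+A'v\rangle\,\alpha(x)=-\langle AA'x,v\rangle\,\alpha(x).$$

Now differentiate (5) in $x$ in the direction $A'v$, and set $x'=x$. Since $\alpha\beta=\varphi$, the vector $w=AA'v$ satisfies

$$\partial_w\varphi(x)=-\langle x,w\rangle\,\varphi(x)\qquad\text{for all }x\in\mathcal H.\tag{6}$$

*Use of identifiability.* The solutions $w$ of (6) form a closed subspace $\mathcal G$, invariant under all time shifts. The function $\varphi$ is a product over the sources. Taking $x$ supported on one coordinate therefore shows that each coordinate of a solution is a solution. By Wiener's theorem on shift invariant subspaces, there are symmetric sets $B_l$ such that $\mathcal G$ consists of the $w$ whose $l$-th coordinate vanishes outside $B_l$, for each $l$.

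Integrating (6) gives $\varphi(x+w)=\varphi(x)e^{-\|w\|_2^2/2}$ for $w\in\mathcal G$ and $x\perp\mathcal G$. Suppose that $B_l\cap B_m$ has positive measure for some $l\ne m$. Choose a symmetric subset of it whose measure lies strictly between 0 and 1. Exchanging $s_l$ and $s_m$ on this set of frequencies preserves $\varphi$, and hence independence. This contradicts Definition 2.

The sets $B_l$ are thus disjoint up to null sets. Since the range of $AA'$ lies in $\mathcal G$, the matrix $A(\omega)A'(\omega)$ has rank at most one. So $A(\omega)$ has at most one eigenvalue in $(0,1)$. Its trace is an integer, so it has none. Hence $A(\omega)$ is a projection of rank one, and

$$\int\mathrm{tr}\,(Q_j-A)^2=2-2\int\mathrm{tr}(Q_jA)\to0.\qquad■$$

We now prove Theorem 1. Fix a realization for which Lemma 1 holds. Convergence "in measure" refers to the frequency variable. Let $\Delta$ be the criterion (2) with $\hat\varphi(g)$ replaced by $\varphi(gH)$. Lemma 1 and the bound $2/K$ on large tests give $\sup_U|\hat\Delta-\Delta|\to0$. Moreover $W$ is bounded in measure, and $WSW^*\to I$ in measure.

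*Step 1: the criterion tends to zero.* Choose a unitary $U_0\in\mathcal F_P$ for which $U_0WH^\circ$ is positive semidefinite. Since $H^\circ\to H$ in $L^2$, we have $U_0WH\to I$ in measure.

Consider a test for $U_0$ with $\|g_l\|_\infty\le K$. The coordinates of $g_lH$ other than the $l$-th are bounded by $K\|H(\omega)\|\epsilon_P(\omega)$. Here $0\le\epsilon_P\le1$ does not depend on the test and tends to 0 in measure. These coordinates therefore tend to 0 in $L^2$, uniformly over such tests. Independence of the sources gives $\Delta(U_0)\to0$. Hence $\Delta\to0$ at the chosen minimizer as well.

*Step 2: the outputs are asymptotically independent.* For that minimizer, there are unitary filters $V$, depending on $P$, such that $GH-V\to0$ in measure. Put $Q_l=V_l^*V_l$, where $V_l$ is the $l$-th row.

Fix $x_1,\dots,x_M\in\mathcal H$ and put $f_l=x_l^\circ(G_lH^\circ)^*$. Then $f_lG_l$ is bounded in measure, and $f_lG_lH-Q_lx_l\to0$ in measure. Let $g_l=f_lG_l$ on the arcs where $|f_lG_l|\le K$, and $g_l=0$ elsewhere. By dominated convergence,

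$$\lim_{K\to\infty}\limsup_{P\to\infty}\|g_lH-Q_lx_l\|_2=0 .$$

Using these tests in Step 1, we obtain

$$\varphi\Big(\sum_lQ_lx_l\Big)-\prod_l\varphi(Q_lx_l)\to0.\tag{7}$$

*Step 3: the projections converge.* By (7), each sequence $Q_l$ satisfies (4). By Lemma 3, every subsequence has a further subsequence along which all the $Q_l$ converge in $L^2$. The limits are mutually orthogonal projections of rank one. Choosing a unit row vector in each, measurably and with real taps, gives a unitary filter. By (7), its outputs are independent. Identifiability then gives $Q_l\to e_le_l^T$, after renumbering.

*Step 4: the reconstruction converges.* Along this subsequence, $\hat\Pi_l$ is bounded in measure and $\hat\Pi_lH\to He_le_l^T$ in measure. Since $c_l(0)$ belongs to the closed linear span of $y$, there is a FIR filter $\Pi$ with $E|[\Pi]y(0)-c_l(0)|^2\le\epsilon^2$. For $B=\hat\Pi_l-\Pi^\circ\in\mathcal F_P$,

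$$\frac1P\sum_n|[B]y_P(n)|^2\le\int\mathrm{tr}(B\hat SB^*).$$

As $\hat\Pi_l\hat S\hat\Pi_l^*\le\hat S$, the integrand is at most $2(1+\|\Pi\|_\infty^2)\,\mathrm{tr}\hat S$. This bound is uniformly integrable by Lemma 1. The integral thus converges to $E|[\Pi]y(0)-c_l(0)|^2\le\epsilon^2$.

Finally, $\Pi^\circ\to\Pi$ uniformly. By the ergodic theorem, $[\Pi]y_P$ is asymptotically within $\epsilon$ of $c_l$ in empirical root mean square. Only countably many filters $\Pi$ are needed, so the exceptional event can be fixed in advance. Hence $d_P\to0$ along a further subsequence of every subsequence, which proves the theorem. ■

## 4. IMPOSSIBILITY FOR ERGODIC SOURCES

In this section $M=N=2$. Recall that a stationary signal is weakly mixing if two independent copies of it are jointly ergodic. Independent weakly mixing sources produce an ergodic observation, so one infinite record determines the law of $y$.

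**Theorem 2** *Consider any estimator which is consistent for all elementary mixtures, and let $0<\rho\le1/2$. There exist a continuous filter $H$ with $\|H-I\|_\infty\le\rho$, and two independent, weakly mixing, white sources of equal variance, such that the mixture is identifiable and*

$$\limsup_{P\to\infty}E\min\big(1,d_P(\hat c,c)\big)\ge\frac1{40}.$$

*In particular, no estimator is consistent for all identifiable mixtures of weakly mixing sources by continuous invertible filters.*

The mechanism is as follows. Each source has two independent parts, which may occupy two finely interleaved frequency bands for a long time. During that time, exchanging one band between the sources gives an elementary mixture which almost explains the data. A weak but very long echo in $H$ accounts for the remaining discrepancy. The estimator must then accept the wrong explanation. A category argument shows that this happens at infinitely many record lengths for one fixed mixture.

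**Proof.** Call a signal *conditionally Gaussian* if the law of each finite window is a mixture of centered Gaussian laws. This property is preserved by independent sums, mixtures of laws and filtering. It is also preserved by limits in law with bounded variances, since the mixing covariance matrices are then tight.

Let $\mathcal A$ be the set of laws of stationary, conditionally Gaussian, white scalar signals of unit variance. We give it the topology of convergence of all windows in the Wasserstein distance $W_2$. Let $\mathcal B$ be the ball of continuous filters with $\|H-I\|_\infty\le\rho$. The space $\mathcal X=\mathcal B\times\mathcal A^4$ is completely metrizable. A point $(H,a_1,b_1,a_2,b_2)$ defines the mixture

$$y=[H]s,\qquad s_l=a_l+b_l+\gamma_l,$$

where the $\gamma_l$ are standard Gaussian white noises and the six signals are independent. Put $R_P=E\min(1,d_P(\hat c,c))$.

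We record two tools.

*Continuity.* Suppose that windows of $(y^j,c^j)$ converge in law, and that each $y^j$ is, in law, the sum of a Gaussian white noise of fixed positive variance and an independent signal. The densities of the windows of $y^j$ then converge pointwise, so these windows converge in total variation. Approximating the estimator in probability by a continuous map shows that $(\hat c(y^j),c^j)$ converges in law. The spectral density of $[H]\gamma$ is at least $I/4$, so this applies on $\mathcal X$. In particular, $R_P$ is continuous on $\mathcal X$.

*Cutting.* Let $X$ be centered and stationary, with a spectral density. Mark each integer independently with probability $1/r$, and attach an independent copy of $X$ to each mark. If $t$ is the last mark up to time $n$, let $X_{(r)}(n)$ be the value of its copy at time $n-t$ when $n-t<r^2$, and 0 otherwise.

The signal $X_{(r)}$ has finite memory and vanishes on any given window with positive probability. It is conditionally Gaussian if $X$ is, and its windows converge to those of $X$ in $W_2$. Its covariance at lag $k$ is that of $X$, multiplied by the probability that times $0$ and $k$ use the same copy. This factor is a positive definite sequence. Cutting therefore convolves the spectral density with a positive kernel of mass at most one, which does not depend on $X$.

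**Lemma 4** *The points of $\mathcal X$ at which the sources are weakly mixing and the mixture is identifiable contain a dense $G_\delta$ set.*

*Proof.* Ergodicity is a $G_\delta$ condition: for each of countably many bounded continuous functions of a window, the infimum of the variances of its time averages must vanish. Hence weak mixing is a $G_\delta$ condition too. It is dense in $\mathcal A$, by cutting and rescaling.

For identifiability, put $C_n(k)=n^{-1}\sum_{t=1}^ns(t+k)s(t)^T$, and let $Z$ be a fair random sign. Let $O_j$ be the set of points for which, for some $m,n>j$, the law of $(C_n(m+k))_{|k|\le j}$ is at Prokhorov distance less than $1/j$ from that of

$$\big(\tfrac12Z\,1_{\{k=0\}}\,e_1e_1^T\big)_{|k|\le j}.\tag{8}$$

This set is open. To see that it is dense, replace $b_1,a_2,b_2$ by nearby finite memory signals. Replace $a_1$ by the concatenation of the blocks $(X_i,ZX_i)$, $i\in\mathbb Z$, with a uniformly random origin. Here the $X_i$ are independent copies of a window of length $m$ of $a_1$, and the same sign $Z$ serves for all blocks. This law belongs to $\mathcal A$ and tends to that of $a_1$ as $m\to\infty$. For fixed $m>j$, the law of large numbers gives the limit (8) as $n\to\infty$.

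Take a point of $\bigcap_jO_j$, with corresponding $m_j,n_j$. For FIR filters $f=(f_1,f_2)$, the sample covariances of $[f]s$ at lag $m_j$, over $n_j$ samples, converge jointly in law to $\frac12Z\|f_1\|_2^2$. This extends to all $f\in\mathcal H$ by whiteness and the Cauchy–Schwarz inequality. If $[U]s$ has independent components, then $Z\|U_{11}\|_2^2$ and $Z\|U_{21}\|_2^2$ are independent. So $U_{11}=0$ or $U_{21}=0$. ■

The next lemma confines a signal to either of two bands, while hardly changing its law on a given window. We write $S_X$ for the spectral density of $X$.

**Lemma 5** *Fix finitely many laws in $\mathcal A$, a window length and $\eta>0$. There are FIR filters $u,v$ with $|u|^2+|v|^2=1$ and, for each of these laws $a$, stationary signals $a^+,a^-$ such that:*

- *(i) on the given window, $a^+$ and $a^-$ are within $\eta$ of $a$ in $W_2$;*
- *(ii) at all frequencies, $S_{a^+}+S_{a^-}\le2$, $\ |v|^2S_{a^+}\le\eta^2$ and $\ |u|^2S_{a^-}\le\eta^2$;*
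- *(iii) $a^\pm$ have finite memory, are conditionally Gaussian with bounded conditional variances, and vanish on any given window with positive probability.*

*Proof.* A window of length $m$ of $a$ has the law of $\Gamma\nu$, where $\nu$ is a standard Gaussian vector and $\Gamma$ is an independent random matrix with $E\Gamma\Gamma^T=I$. Set $\Gamma$ to zero when its norm exceeds a large threshold, so that $E\Gamma\Gamma^T\le I$.

Let $(\nu_i^\pm)_{i\in\mathbb Z}$ be a Gaussian sequence in $\mathbb R^m$ with independent coordinates, each of spectral density $2\cdot1_{\{\pm\cos\omega>0\}}$. Concatenate the blocks $\Gamma\nu_i^\pm$, using the same $\Gamma$ for all $i$ and a uniformly random origin. The resulting stationary signal $X^\pm$ has spectral density

$$2\sigma(\omega)\,1_{\{\pm\cos m\omega>0\}},\qquad\sigma(\omega)=\frac1m\sum_{k,k'}(E\Gamma\Gamma^T)_{kk'}\,e^{-i(k-k')\omega}\le1 .$$

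Each $\nu_i^\pm$ is standard Gaussian. Hence $X^\pm$ is within $\eta/3$ of $a$ on the given window, once $m$ and then the threshold are large. We use the same $m$ for all the laws.

Choose even continuous functions $0\le\theta_\pm\le1$, compactly supported in $\{\pm\cos m\omega>0\}$ and equal to 1 on most of that set. Choose an even continuous $0\le u\le1$ which equals 1 on the support of $\theta_+$ and 0 on that of $\theta_-$. Replace these three functions by Fejér means of high order. The Fejér–Riesz theorem gives a FIR filter $v$ with $|v|^2=1-u^2$. We can thus arrange that

$$|v\theta_+|^2\le\eta^2/2,\qquad|u\theta_-|^2\le\eta^2/2,$$

and that $[\theta_\pm]X^\pm$ is within $\eta/3$ of $X^\pm$ on the window. The signals $a^\pm=[\theta_\pm]X^\pm_{(r)}$, for large $r$, have all the required properties. ■

We now prove Theorem 2. By Lemma 4 and Baire's theorem, it suffices to show that each closed set

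$$\{R_P\le1/40\ \text{ for all }P\ge P_0\}$$

has empty interior. Suppose that one of them contains a neighborhood $\mathcal U$ of a point $(H_0,a_1,b_1,a_2,b_2)$. We may take $H_0$ FIR and interior to $\mathcal B$, and we may assume that $\mathcal U$ constrains the four laws only on one finite window. From here on we omit the brackets for filtering, and a bar denotes the conjugate frequency response.

*Step 1: auxiliary signals.* Let $\delta>0$ be small, and apply Lemma 5 with $\eta=\delta^2$. Put $\lambda=1-\sqrt\delta$, and take independent signals $\tilde a_l=\lambda a_l^+$ and $\tilde b_l=\lambda b_l^-$. Define

$$p_l=|u|^2\tilde a_l+|v|^2\tilde b_l,\qquad q_1=\bar uv(\tilde a_1-\tilde b_1),\qquad q_2=u\bar v(\tilde b_2-\tilde a_2).$$

Then $S_{p_l}\le4$ and $S_{q_l}\le2\delta^4$. Let $h_1,h_2$ be further independent Gaussian signals whose spectral densities solve

$$S_{h_l}+\delta^2S_{h_k}=14\delta^2-\delta^{-2}S_{q_l}-\delta^2(1+S_{p_k}),\qquad\{l,k\}=\{1,2\}.\tag{9}$$

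The right-hand sides lie in $[7\delta^2,14\delta^2]$. For small $\delta$, the solutions are therefore nonnegative and $O(\delta^2)$.

Finally, let $D_j(\omega)=e^{ij\sin\omega}$. The taps of this all-pass filter tend to zero uniformly as $j\to\infty$, by van der Corput's lemma. By approximation, so do the taps of $D_jf$ and $\bar D_jf$ for each fixed $f\in L^2$.

*Step 2: a sequence of points of $\mathcal U$.* Put

$$H_j=H_0\begin{pmatrix}1&\delta D_j\\ \delta D_j&1\end{pmatrix},$$

and define the four independent signals

$$a_1^j=(|u|^2+\delta^{-1}\bar D_j\bar uv)\tilde a_1+h_1,\qquad b_1^j=(|v|^2-\delta^{-1}\bar D_j\bar uv)\tilde b_1,$$

$$a_2^j=(|u|^2-\delta^{-1}\bar D_ju\bar v)\tilde a_2+h_2,\qquad b_2^j=(|v|^2+\delta^{-1}\bar D_ju\bar v)\tilde b_2 .$$

These signals are not white, and we correct this by a coin toss. By (ii), $a_l^j-\tilde a_l$ has spectral density $O(\delta^2)$, uniformly in $j$ and $\omega$. Hence, for small $\delta$,

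$$2-S_{a_l^j}-\lambda^2S_{a_l^-}\ \ge\ 2(1-\lambda^2)-O(\delta)\ \ge\ 0.\tag{10}$$

By (i), the integral of the left-hand side tends to 0 with $\delta$, uniformly in $j$.

Toss one fair coin for the whole time axis. On heads, use $a_l^j$. On tails, use $\lambda a_l^-$ plus an independent Gaussian signal whose spectral density is the left-hand side of (10). The resulting law is white with unit variance, so it belongs to $\mathcal A$. On the given window, it tends to the law of $a_l$ as $\delta\to0$, uniformly in $j$. Do the same for $b_l$, with $+$ and $-$ exchanged, using four independent coins in all.

Fix $\delta$ so small that these four laws and $H_j$ define a point of $\mathcal U$ for every $j$. We also require that $\bar v\tilde b_2$, $\bar u\tilde a_1$ and $u\tilde a_2$ have variance at least $4/5$, which (i) and (ii) allow.

Four heads occur with probability $1/16$. Let $(y^j,c^j)$ be the observation and the contributions conditioned on this event. Then

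$$E\min\big(1,d_P(\hat c(y^j),c^j)\big)\le\frac{16}{40}=\frac25\qquad\text{for all }j\text{ and all }P\ge P_0.\tag{11}$$

*Step 3: the limit $j\to\infty$.* On four heads,

$$s_l=p_l+\delta^{-1}\bar D_jq_l+h_l+\gamma_l,\qquad\delta D_js_l=q_l+\delta D_j(p_l+h_l+\gamma_l).$$

For a finite memory signal with all moments, a joint cumulant of $k\ge3$ linear forms, with tap sequences $f_1,\dots,f_k$, is bounded by a constant times

$$\sup_n|f_1(n)|\ \prod_{i\ge2}\|f_i\|_2 .$$

Thus every cumulant of order at least three which involves a term filtered by $D_j$ or $\bar D_j$ tends to zero. Covariances between terms carrying different powers of $D_j$ also tend to zero, since $D_j^2=D_{2j}$. Covariances between terms carrying the same power do not depend on $j$.

By (iii), the method of moments applies. The terms filtered by $D_j$, and those filtered by $\bar D_j$, converge in law to two Gaussian families with unchanged spectra. These families are independent of each other and of the remaining terms. Consequently $(y^j,c^j)$ converges in law to $(y',c^\infty)$, where

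$$c_1^\infty=H_0\Big(\binom{p_1}{q_1}+\zeta^{(1)}\Big),\qquad c_2^\infty=H_0\Big(\binom{q_2}{p_2}+\zeta^{(2)}\Big),\qquad y'=c_1^\infty+c_2^\infty .$$

The signals $\zeta^{(l)}$ are jointly Gaussian, have spectral densities, and are independent of the $\tilde a_l,\tilde b_l$. The two coordinates of $\zeta=\zeta^{(1)}+\zeta^{(2)}$ are independent. By (9), the $l$-th one has spectral density

$$1+S_{h_l}+\delta^{-2}S_{q_l}+\delta^2(1+S_{p_k}+S_{h_k})=1+14\delta^2 .$$

The continuity tool lets us pass to the limit in (11):

$$E\min\big(1,d_P(\hat c(y'),c^\infty)\big)\le\frac25\qquad\text{for all }P\ge P_0.\tag{12}$$

*Step 4: the limit is an elementary mixture with other contributions.* Put

$$U=\begin{pmatrix}u&-\bar v\\ v&\bar u\end{pmatrix},\qquad s'=\binom{\bar u\tilde a_1+\bar v\tilde b_2}{u\tilde a_2-v\tilde b_1}+U^*\zeta .$$

Multiplying out gives $Us'=(p_1+q_2,\ p_2+q_1)^T+\zeta$, that is, $y'=H_0Us'$.

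The filter $U$ is FIR and unitary, so $U^*\zeta$ is again a pair of independent Gaussian white noises. The sources $s_1',s_2'$ are therefore independent, and they have finite memory, all moments and positive spectral densities.

Each $s_l'(0)$ is a sum of independent scale mixtures of centered Gaussian variables. The fourth cumulant of such a mixture is three times the variance of its conditional variance. It is nonnegative, and by (iii) it is positive for $\bar u\tilde a_1$ and $u\tilde a_2$. Hence $y'=H_0Us'$ is an elementary mixture. Its contributions $c'$ satisfy $d_P(\hat c(y'),c')\to0$ in probability, by hypothesis.

Now $c_1'$ contains the term $H_0Ue_1\bar v\tilde b_2$, which is independent of the rest of $c_1'-c_1^\infty$. Likewise, $c_2'$ contains $H_0Ue_2u\tilde a_2$, which is independent of the rest of $c_2'-c_1^\infty$. The singular values of $H_0$ are at least $1/2$, so each of these terms has power at least $1/5$. By the ergodic theorem,

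$$\liminf_P d_P(c',c^\infty)\ge1/\sqrt5>2/5\qquad\text{almost surely}.$$

This contradicts (12) and proves the first assertion.

After whitening, elementary mixtures are themselves identifiable mixtures of weakly mixing sources by continuous invertible filters. The second assertion follows. ■

## 5. CONCLUSION

For noiseless, full rank mixtures with finite variance and a known number of sources, the linear process hypothesis can be replaced by an arbitrary time invariant dependence on i.i.d. sequences. Within this class, one estimator recovers the contributions from a single record whenever the law of the observation determines them. For weakly mixing sources, and hence for ergodic ones, no estimator has this property, even with two sources and two sensors.

Theorem 1 gives no rate, and we do not claim that (2) can be minimized efficiently. Theorem 2 does not assert that its sources satisfy the boundedness and attainment assumptions of [1]. Whether a bound on the kurtosis of all filtered versions of the sources restores consistency under ergodicity alone remains open.
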